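# Which Values and Durations Can Discounting Produce? A Tree-Cutting Representation of Projects with Bounded Loss Rates

Claude

*Autonomous unpublished manuscript*

**Key words:** comparative statics, discounting, internal rate of return, optimal control, optimal stopping, patience, period of production

**JEL classification:** C61, D81, D90, G31

## Abstract

Quah and Strulovici show that the value of a project that can be abandoned rises with patience, and that its duration may fall when the project is also managed. This paper determines how far these results can be pushed. Suppose that salvage values are nonnegative and that losses accrue at a rate of at most $c$. Then every project, however uncertain and however managed, has the same value at all interest rates as a single deterministic tree-cutting problem with upkeep cost $c$. This yields an exact characterization of value functions, through a test on three rates at a time or a sharp differential inequality. On a finite horizon, the representation holds for a strictly patience-ordered family of discount functions if and only if the family satisfies a third-order condition, which exponential and hyperbolic discounting both meet. Without control and salvage value, no test on a bounded number of rates is sufficient. Finally, the value function implies a lower bound on the maximal life of the project. On a compact interval of rates, for smooth values satisfying our inequality strictly, every duration profile above the bound occurs.

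## 1 Introduction

Suppose that a consultant reports what a project would be worth at several interest rates, with management and abandonment reoptimized at each rate. Which reports could be true? And what do they reveal about how long the project lasts?

Arrow and Levhari (1969) show, for deterministic cash flows, that the reported values must fall as the rate rises. Quah and Strulovici (2009), henceforth QS, prove this for stochastic and controlled cash flows, and for any two discount functions whose ratio is monotone. They also show that patience delays stopping when there is no control, and give an example with control in which it hastens stopping. The published version (Quah and Strulovici, 2013) adds stochastic discounting and time inconsistency. We ask for the converse: a description of everything that can happen.

The answer is provided by one of the oldest problems in capital theory. The owner of a tree pays upkeep at the constant rate $c$, and receives a known amount $G(T)$ if she cuts the tree at date $T$. Take any project with nonnegative salvage value whose cash flow never falls below $-c$. We show that there is one tree whose value equals the value of the project at every interest rate (Theorem 1). Learning, management, and cash flows that repeatedly change sign thus produce no value function that trees do not already produce.

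It follows that a nonnegative function $W$, on an open interval of positive rates, is the value of such a project if and only if it is decreasing and

$$r\mapsto e^{rT}W(r)+c\,\frac{e^{rT}-1}{r}\quad\text{is convex for every }T\ge 0$$

(Theorem 3). The representation is not confined to exponential discounting, but the patience order alone does not deliver it. We identify the additional condition on discount functions that is necessary and sufficient (Theorems 1 and 2).

When there is no salvage value and cash flows are bounded on both sides, the tree is replaced by a menu of plans that first invest and then collect (Theorem 4). Removing control as well makes the problem harder. Three rates at a time suffice to test the general model, whereas pure stopping without salvage value imposes new restrictions involving arbitrarily many rates (Theorem 5).

We then turn to duration. The level and slope of the value function determine a date $h(r)$, the cutting date of the equivalent tree. No optimal plan can be sure to end by an earlier date. On a compact interval of rates, and under smoothness and strictness conditions on the value function, *every* function lying above $h$ is the optimal duration of some deterministic controlled project with that value (Theorem 6). The single reversal in the example of QS can therefore be turned into an arbitrary pattern.

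Several ingredients come from earlier work. Lemma 1 is a form of the truncation argument of QS. Our use of tangents and chords follows the Markov–Krein approach to moment problems (Karlin and Studden, 1966). We recover the tree by generalized convex conjugation, which Hobson and Klimmek (2010) and Klimmek (2013) apply to inverse stopping problems for diffusions with parameterized payoffs. When there are no losses, log-convexity of the value in the rate is classical (see Kingman, 1961), and in discrete time ordinary convexity follows from backward induction. What we believe to be new is the exact characterization with cash flows of both signs. Lehrer, Solan, and Solan (2016) characterize the value functions of finite Markov decision processes, where the restrictions come from finiteness rather than abandonment. Theorem 6 is in the spirit of the indeterminacy results of Boldrin and Montrucchio (1986) and Mas-Colell (1989).

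We give two applications. (1) We derive the best lower bound on the internal rate of return that two valuations imply. (2) We obtain a period of production that decreases with the interest rate even when actual duration does not.

## 2 Optimal Stopping and Control with a Bounded Loss Rate

Time runs over $\mathbb T=[0,\bar t]$, or over $\mathbb T=[0,\infty)$, in which case we write $\bar t=\infty$. A *discount function* is a continuous, strictly positive, integrable function $\alpha$ on $\mathbb T$ with $\alpha(0)=1$. Monotonicity is weak unless we say otherwise.

Write $\beta\succ\alpha$ ($\beta$ is more patient) if $\beta/\alpha$ is strictly increasing. A *chain* is a set $\mathcal A$ of discount functions totally ordered by $\succ$. When $\bar t=\infty$, we also require these ratios to be unbounded, and $\mathcal A$ either to be finite or to have no most patient member. Exponential discounting, with rates in an open interval or a finite subset of $(0,\infty)$, meets these requirements.

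A *project* is a problem of the kind studied in Section 4 of QS:

$$W(\alpha)=\sup_{\lambda,\tau}E\left[\int_0^\tau\alpha(t)u(x_t,\lambda_t,t)\,dt+\alpha(\tau)G_\tau\right].\tag{1}$$

A *plan* consists of a control $\lambda$ and a stopping time $\tau\le\bar t$. No salvage value is received if $\tau=\infty$. The filtration and the controlled dynamics of $x$ are arbitrary. We assume that $G\ge0$.[^1] We also assume, for every discount function considered, that the discounted payoffs of each plan are absolutely integrable and that $W$ is finite.

Fix $c>0$. A *$c$-project* is a project with $u\ge-c$. A *$c$-tree* is a $c$-project with no control, $u\equiv-c$, and a deterministic salvage value $G(t)$.

[^1]: QS allow real-valued $G$, but the proof of their Theorem 7 uses $G\ge0$. The October 2010 revision of their paper assumes nonnegativity.

Each plan has an expected payment stream, the signed measure

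$$m(dt)=E[u(x_t,\lambda_t,t)1_{t<\tau}]\,dt+E[G_\tau;\ \tau\in dt],$$

and its payoff is $\int\alpha\,dm$. In a $c$-project, $m(dt)\ge-c\,dt$. The plan can be abandoned at any date $t$ for a nonnegative salvage value, so

$$\int_{[0,t]}\alpha\,dm\le W(\alpha)\qquad\text{for all }t\in\mathbb T.\tag{2}$$

Given any function $W:\mathcal A\to[0,\infty)$, define the *break-even curve* of $\alpha$ by

$$B_\alpha(T)=\frac{W(\alpha)+c\int_0^T\alpha(t)\,dt}{\alpha(T)}.$$

This is the harvest that a tree must yield at date $T$ for cutting at $T$ to be worth $W(\alpha)$. We begin with a lemma.

**Lemma 1** *Let $W$ be the value of a project, and let $\psi=p\beta+q\gamma$, where $\beta,\gamma$ are discount functions and $p,q\ge0$. Suppose that $\psi(T)=\alpha(T)$ for some $T\in\mathbb T$, and that $\psi/\alpha$ is increasing from $T$ onward. Then every plan satisfies*

$$\int\alpha\,dm+\int_{[0,T]}(\psi-\alpha)\,dm\le pW(\beta)+qW(\gamma).\tag{3}$$

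*If, moreover, the project is a $c$-project and $\psi\ge\alpha$ on $[0,T]$, then*

$$B_\alpha(T)\le\theta B_\beta(T)+(1-\theta)B_\gamma(T),\qquad\text{where }\theta=p\beta(T)/\alpha(T)\in[0,1].\tag{4}$$

*Proof.* Let $\varphi=1$ on $[0,T]$ and $\varphi=\alpha/\psi$ after $T$. This function is continuous and decreasing, with values in $(0,1]$. For $z\in(0,1]$, the set $\{\varphi\ge z\}$ is either $\mathbb T$ or an interval $[0,t]$. By (2) and Fubini's theorem,

$$\int\varphi\beta\,dm=\int_0^1\left(\int_{\{\varphi\ge z\}}\beta\,dm\right)dz\le W(\beta),$$

and likewise for $\gamma$. Since $\varphi\psi$ equals $\psi$ up to $T$ and $\alpha$ afterwards, (3) follows.

Under the additional hypotheses, the second integral in (3) is at least $-c\int_0^T(\psi-\alpha)\,dt$. Taking the supremum over plans and dividing by $\alpha(T)$ gives (4). ■

Break-even curves cross at most once, whatever the nonnegative function $W$. Indeed, if $\beta\succ\alpha$ and $\rho=\beta/\alpha$, then

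$$\beta(T)\,[B_\beta(T)-B_\alpha(T)]=W(\beta)-\rho(T)W(\alpha)-c\int_0^T[\rho(T)-\rho(t)]\,\alpha(t)\,dt,\tag{5}$$

which is continuous and strictly decreasing in $T$. If (5) vanishes somewhere in $\mathbb T$, we call its zero the *crossing date* $T(\beta,\alpha)$. The more patient curve is the higher one before this date and the lower one after it.

The patience order compares discount functions two at a time. We need a condition on three. If $\beta\succ\alpha\succ\gamma$, there is a continuous, strictly decreasing function $f$, defined on the range of $\beta/\alpha$, such that

$$\gamma(t)/\alpha(t)=f\big(\beta(t)/\alpha(t)\big).\tag{6}$$

Call a chain *regular* if $f$ is convex for every such triple. Patience is a total positivity condition of order two, and regularity is its counterpart of order three.

Exponential chains are regular, since $f$ is then a negative power. So are the hyperbolic chains $(1+kt)^{-\nu}$ on a finite horizon, with $\nu>0$ fixed and $k>0$ varying. There the graph of $f$ lies on a convex curve $\vartheta x^{-1/\nu}+(1-\vartheta)y^{-1/\nu}=1$, with $\vartheta\in(0,1)$.

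**Theorem 1 (Tree Representation)** *Let $\mathcal A$ be a regular chain and $W:\mathcal A\to[0,\infty)$. The following are equivalent.*

*(i) $W$ is the value of a $c$-project.*

*(ii) Any two break-even curves cross, and $T(\beta,\alpha)\ge T(\alpha,\gamma)$ whenever $\beta\succ\alpha\succ\gamma$.*

*(iii) $W$ is the value of the $c$-tree with $G(T)=\inf_{\alpha\in\mathcal A}B_\alpha(T)$.*

*Proof.* (i) ⇒ (ii). Let $\beta\succ\alpha$ and $\rho=\beta/\alpha$. Inequality (4) with $\psi=\beta$ and $T=0$ gives $W(\beta)\ge W(\alpha)$, which is the theorem of QS. Hence (5) is nonnegative at $T=0$.

If $\bar t=\infty$, then (5) tends to $-\infty$ because $\rho$ is unbounded. If $\bar t<\infty$, apply (4) with $\beta$ in the role of $\alpha$, $\psi=\rho(\bar t)\alpha$, and $T=\bar t$. This gives $B_\beta(\bar t)\le B_\alpha(\bar t)$. In both cases the curves cross.

Now let $\beta\succ\alpha\succ\gamma$, and suppose that $T(\beta,\alpha)<T<T(\alpha,\gamma)$ for some $T$. Then

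$$B_\alpha(T)>\max\{B_\beta(T),B_\gamma(T)\}.\tag{7}$$

The point $\rho(T)$ is interior to the domain of the convex function $f$ in (6), so $f$ has a subgradient $-k<0$ there. Put

$$\psi=\frac{\alpha(T)}{k\beta(T)+\gamma(T)}\,(k\beta+\gamma).\tag{8}$$

The ratio $\psi/\alpha$ is a positive multiple of $k\rho+f(\rho)$. It therefore decreases until $T$, where it equals one, and increases afterwards. So (4) applies and contradicts (7).

(ii) ⇒ (iii). The function $G$ is nonnegative, finite, and upper semicontinuous. Since $G\le B_\alpha$, no cutting date is worth more than $W(\alpha)$ under $\alpha$. Never cutting has a negative payoff.

Let $t_\alpha=\sup\{T(\alpha,\gamma):\alpha\succ\gamma\}$, with $t_\alpha=0$ if this set is empty. By (ii), $t_\alpha\le T(\beta,\alpha)$ for all $\beta\succ\alpha$. Our definition of a chain then ensures that $t_\alpha$ is finite. By single crossing, $B_\alpha(t_\alpha)$ is at most $B_\gamma(t_\alpha)$ for each less patient $\gamma$, and at most $B_\beta(t_\alpha)$ for each more patient $\beta$. Thus $G(t_\alpha)=B_\alpha(t_\alpha)$, and cutting at $t_\alpha$ is worth exactly $W(\alpha)$.

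(iii) ⇒ (i). A $c$-tree is a $c$-project. ■

Condition (ii) involves at most three discount functions at a time. A list of valuations on a regular chain therefore comes from a single $c$-project as soon as every sublist of at most three does.

The next result shows that regularity cannot be weakened.

**Theorem 2** *If a chain is not regular, then for every $c>0$ there is a $c$-project, without control, whose value on the chain differs from that of every $c$-tree.*

*Proof.* Take $\beta\succ\alpha\succ\gamma$ for which $f$ is not convex, and let $\rho=\beta/\alpha$. Since $f$ is continuous, there are dates $t_1\ne t_2$ such that

$$\bar x=\tfrac12[\rho(t_1)+\rho(t_2)]\quad\text{and}\quad\bar y=\tfrac12[f(\rho(t_1))+f(\rho(t_2))]\quad\text{satisfy}\quad\bar y<f(\bar x).$$

Let the cash flow be zero. A fair coin selects $i\in\{1,2\}$ at date 0. The salvage value is $M/\alpha(t_i)$ at date $t_i$, where $M>1$, and zero at all other dates. The values under $\beta,\alpha,\gamma$ are $M\bar x$, $M$, and $M\bar y$.

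If a $c$-tree had these values, some date $T$ would satisfy $\alpha(T)G(T)\ge M-1$. Cutting at $T$ is also feasible under $\beta$ and $\gamma$. With $C=c\int_{\mathbb T}\beta\,dt\ge c\int_{\mathbb T}\gamma\,dt$, this gives

$$(M-1)\rho(T)\le M\bar x+C,\qquad (M-1)f(\rho(T))\le M\bar y+C.$$

The function $f$ is decreasing and $\bar x$ is interior to its domain. For large $M$ we would thus have

$$f\left(\frac{M\bar x+C}{M-1}\right)\le\frac{M\bar y+C}{M-1}.$$

This fails for all sufficiently large $M$, because $f(\bar x)>\bar y$. ■

## 3 Exponential Discounting

Let $\bar t=\infty$, and write $W(r)$ for the value under $e^{-rt}$. The break-even curves become

$$B(T,r)=e^{rT}W(r)+c\,\frac{e^{rT}-1}{r}.$$

Suppose that $W$ is nonnegative and decreasing. Where it is differentiable, define

$$P(T,r)=e^{-rT}\frac{\partial B}{\partial r}(T,r)=W'(r)+TW(r)+c\int_0^T(T-t)e^{-rt}dt.$$

As $T$ grows, this increases strictly from $W'(r)\le0$ to infinity. We call its unique zero the *implied horizon* $h=h(r)$. Thus

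$$-W'(r)=hW(r)+c\int_0^h(h-t)e^{-rt}dt.\tag{9}$$

**Theorem 3 (Exact Range of Values)** *Let $R\subset(0,\infty)$ be an open interval and $W:R\to[0,\infty)$. The following are equivalent.*

*(i) $W$ is the value of a $c$-project.*

*(ii) $W$ is decreasing, and $B(T,\cdot)$ is convex for every $T\ge0$.*

*(iii) $W$ is decreasing and convex, and for almost every $r$,*

$$W''(r)\ \ge\ h(r)^2\,W(r)+c\int_0^{h(r)}\big(h(r)^2-t^2\big)e^{-rt}dt.\tag{10}$$

*Proof.* Assume (i). Monotonicity was shown in the proof of Theorem 1. Let $r=\theta r_1+(1-\theta)r_2$ with $\theta\in(0,1)$, and put

$$\psi(t)=e^{-rT}\left[\theta e^{-r_1(t-T)}+(1-\theta)e^{-r_2(t-T)}\right].$$

The function $e^{rt}\psi(t)$ is convex in $t$, with value one and slope zero at $T$. By (4),

$$B(T,r)\le\theta B(T,r_1)+(1-\theta)B(T,r_2),$$

which proves (ii).

Assume (ii). Then (5) starts at a nonnegative value and tends to $-\infty$, so break-even curves cross. Convexity rules out (7), so the crossing dates are correctly ordered. Theorem 1 gives (i).

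It remains to compare (ii) and (iii). Under either, $W$ is decreasing and convex. The distributional second derivative of $B(T,\cdot)$ is then $e^{rT}[W''(dr)+Q(T,r)\,dr]$, where

$$Q(T,r)=2TW'(r)+T^2W(r)+c\int_0^T(T-t)^2e^{-rt}dt.$$

The singular part of $W''(dr)$ is nonnegative, and $Q$ is continuous in $T$. So (ii) holds if and only if $W''(r)+\inf_TQ(T,r)\ge0$ almost everywhere. Since $\partial Q/\partial T=2P$, the infimum is attained at $h(r)$. Substituting (9) shows that $-Q(h(r),r)$ is the right side of (10). ■

Without a given bound on losses, essentially only monotonicity and convexity remain. Call a function on a compact interval $R\subset(0,\infty)$ *nondegenerate* if it is $C^2$ with $W>0$, $W'<0$, and $W''>0$ throughout.

**Corollary 1** *The value of every project is decreasing and convex in $r$. Conversely, every nondegenerate function is the value of a pure stopping problem with bounded cash flows and no salvage value.*

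*Proof.* At $T=0$ the second integral in (3) vanishes. The arguments for monotonicity and for convexity of $W=B(0,\cdot)$ therefore need no bound on losses.

For the converse, let bounded random variables $\xi$ and $\zeta\ge0$ be revealed at date 0. The cash flow is $\xi$ on $[0,\varepsilon)$, $\zeta$ on $[\varepsilon,2\varepsilon)$, and zero afterwards. With $\delta=e^{-r\varepsilon}$ and $k(r)=\int_0^\varepsilon e^{-rt}dt$, the value is $k(r)\,E(\xi+\zeta\delta)^+$.

Define $\phi(\delta)=W(r)/k(r)$ on the interval $[\delta_0,\delta_1]$ corresponding to $R$. As $\varepsilon\to0$, the function $g=\varepsilon W/k$ converges to $W$ in $C^2(R)$. For small $\varepsilon$, therefore,

$$\phi>0,\qquad \phi'=-\frac{g'}{\varepsilon^2\delta}>0,\qquad \phi''=\frac{g''+\varepsilon g'}{\varepsilon^3\delta^2}>0.$$

Taylor's formula gives

$$\phi(\delta)=\big(\phi(\delta_0)+\phi'(\delta_0)(\delta-\delta_0)\big)^++\int_{\delta_0}^{\delta_1}(\delta-z)^+\phi''(z)\,dz.$$

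This is the integral of $(\xi+\zeta\delta)^+$ against a finite positive measure with bounded support in $\{\zeta\ge0\}$. Dividing the measure by its mass, and multiplying $(\xi,\zeta)$ by the same number, gives the required distribution. ■

## 4 Projects without Salvage Value

A tree pays its return as a lump sum. We now ask what happens when all payments must arrive as flows, as in Sections 2 and 3 of QS.

### 4.1 Optimal Stopping with Control

Fix $b>0$. For $0\le S\le T\le\bar t$ with $S$ finite, let $u_{S,T}$ be the cash flow equal to $-c$ on $[0,S)$, to $b$ on $[S,T)$, and to zero afterwards. Write $F_{S,T}(\alpha)=\int\alpha\,u_{S,T}\,dt$.

**Theorem 4** *Let $\mathcal A$ be a regular chain. A function $W:\mathcal A\to[0,\infty)$ is the value of a project with $-c\le u\le b$ and no salvage value if and only if there are dates $S_\alpha\le T_\alpha$, both increasing in patience, such that*

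$$W(\alpha)=F_{S_\alpha,T_\alpha}(\alpha)=\max_{\beta\in\mathcal A}F_{S_\beta,T_\beta}(\alpha)\qquad\text{for all }\alpha\in\mathcal A.$$

In particular, every such project has the same values as one whose duration does increase with patience.

*Proof.* For sufficiency, let the decision maker choose one of the streams $u_{S_\beta,T_\beta}$ at date 0. Truncating it yields at most $\max\{0,F_{S_\beta,T_\beta}(\alpha)\}$ under $\alpha$, so the value is $W$.

For necessity, fix $\alpha$. Suppose that $\psi$ and $T$ are as in the first part of Lemma 1, with $\psi\ge\alpha$ on $[0,S)$ and $\psi\le\alpha$ on $[S,T)$. Since $-c\,dt\le m(dt)\le b\,dt$, inequality (3) gives

$$W(\alpha)-F_{S,T}(\alpha)\le p\,[W(\beta)-F_{S,T}(\beta)]+q\,[W(\gamma)-F_{S,T}(\gamma)].\tag{11}$$

When $T=\bar t$, finite or not, only the two sign conditions are needed, because (3) then reduces to $\int\psi\,dm\le pW(\beta)+qW(\gamma)$.

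We have $0\le W(\alpha)\le b\int_{\mathbb T}\alpha\,dt$. The equation $F_{S,T}(\alpha)=W(\alpha)$ reads

$$b\int_0^T\alpha\,dt=W(\alpha)+(b+c)\int_0^S\alpha\,dt.$$

It defines a continuous, strictly increasing function $T(S)$ on a compact interval $[0,S_1]$, possibly a single point, with $T(S_1)=\bar t$.

Let $U_+$ be the set of $S\in[0,S_1]$ such that $F_{S,T(S)}(\beta)>W(\beta)$ for some $\beta\succ\alpha$. Define $U_-$ in the same way, using less patient discount functions. Both sets are relatively open, and they have three further properties.

1. *$0\notin U_+$.* For $\beta\succ\alpha$ and finite $T\le T(0)$, apply (11) with $S=0$ and $\psi=\beta\,\alpha(T)/\beta(T)$. The left side is nonnegative, so $F_{0,T}(\beta)\le W(\beta)$. Let $T$ tend to $T(0)$.

2. *$S_1\notin U_-$.* For $\alpha\succ\gamma$, apply (11) with $S=S_1$, $T=\bar t$, and $\psi=\gamma\,\alpha(S_1)/\gamma(S_1)$.

3. *No $S\in(0,S_1)$ lies in both sets.* Here $0<S<T=T(S)<\bar t$. Given $\beta\succ\alpha\succ\gamma$, put $\rho=\beta/\alpha$. Let $-k<0$ be the slope of the chord of $f$ between $\rho(S)$ and $\rho(T)$, and define $\psi$ by (8). Then $\psi/\alpha$ is a convex function of $\rho$ that equals one at dates $S$ and $T$. So (11) applies with left side zero, and the two brackets cannot both be negative.

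Thus $U_+$ and $U_-$ are disjoint, and neither is all of $[0,S_1]$. By connectedness, some $S_\alpha$ lies in neither. Setting $T_\alpha=T(S_\alpha)$ for each $\alpha$ gives the representation.

To prove monotonicity, let $\beta\succ\alpha$, $\rho=\beta/\alpha$, and $d=u_{S_\beta,T_\beta}-u_{S_\alpha,T_\alpha}$. The representation implies

$$\int\alpha d\,dt\le0\le\int\beta d\,dt.$$

If $T_\beta<T_\alpha$, then $d\ge0$ before $S_\alpha$, $d\le0$ after $S_\alpha$, and $d\neq0$ on $[T_\beta,T_\alpha)$. Hence $\int\beta d\,dt<\rho(S_\alpha)\int\alpha d\,dt\le0$, a contradiction. If $T_\beta\ge T_\alpha$ and $S_\beta<S_\alpha$, then $d\ge0$, strictly so on $[S_\beta,S_\alpha)$. Hence $\int\alpha d\,dt>0$, again a contradiction. ■

### 4.2 A Lower Bound for Pure Optimal Stopping

Once both control and salvage value are removed, no analogue of the three-point test in Theorem 1 exists. We return to exponential discounting with $\bar t=\infty$, and keep this setting for the rest of the paper.

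**Theorem 5** *For every $c>0$ and every integer $k\ge1$, there are valuations at $2k+1$ interest rates with the following properties. Any $2k$ of them are the values of a deterministic pure stopping problem with bounded, nonnegative cash flow and no salvage value. No pure stopping problem with $u\ge-c$ and no salvage value generates all of them.*

*Proof.* Use the rates $i=1,\dots,2k+1$, and fix dates $0<t_1<\dots<t_k$. Define vectors $a\neq0$ and $w^0$ by

$$\sum_ia_ie^{-it}=e^{-t}\prod_{j=1}^k\big(e^{-t}-e^{-t_j}\big)^2,\qquad w_i^0=\sum_{j=1}^ke^{-it_j}.$$

Then $a\cdot w^0=0$.

Consider a pure stopping problem with $u\ge-c$ and no salvage value, and let $N_i=\int_0^\infty e^{-it}E[u(x_t,t)^+]\,dt$. No plan earns more than $N_i$ at rate $i$, and never stopping earns at least $N_i-c/i$. Thus $|W(i)-N_i|\le c$. The definition of $a$ gives $a\cdot N\ge0$, so

$$\sum_ia_iW(i)\ge-c\sum_i|a_i|.\tag{12}$$

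Next fix a set $I$ of $2k$ rates. Let $K_I\subset\mathbb R^I$ be the convex cone of present value vectors of bounded, nonnegative, deterministic cash flows. For such cash flows, never stopping is optimal. The closure of $K_I$ contains the image of the map

$$(z,s)\in(0,\infty)^{2k}\ \mapsto\ \Big(\sum_{j=1}^kz_je^{-is_j}\Big)_{i\in I}.$$

The Jacobian of this map is invertible at $z_j=1$, $s_j=t_j$. Otherwise, a nonzero polynomial in $e^{-t}$ with at most $2k$ terms would have $k$ positive roots of multiplicity at least two, contrary to Descartes' rule of signs. Hence the restriction of $w^0$ to $I$ is interior to the closure of $K_I$. By convexity, it is interior to $K_I$.

Choose $\varepsilon>0$ so that the restriction of $w^0-\varepsilon a$ lies in $K_I$ for every $I$. The same then holds for $w=M(w^0-\varepsilon a)$, for every $M>0$. But $a\cdot w=-M\varepsilon\|a\|^2$ violates (12) when $M$ is large. ■

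## 5 The Limits of Time-Based Comparative Statics

Section 3.3 of QS shows that, under control, a more patient decision maker may stop earlier. We now determine how much freedom duration has once the value function is fixed.

By a *switching problem* we mean a project with two decisions: when to switch irreversibly from a first phase to a second, within a given window of dates, and when to exit. The cash flow in the second phase may depend on the switching date.

**Theorem 6 (Range of Durations)** *Let $W$ be nondegenerate on a compact interval $R\subset(0,\infty)$, and suppose that (10) holds strictly at every $r\in R$.*

*(a) Consider any $c$-project with value $W$ on $R$. If a plan is optimal at an interior rate $r$ and satisfies $\tau\le D$ almost surely, for a constant $D$, then $D\ge h(r)$. Some $c$-tree with value $W$ attains this bound at every rate.*

*(b) Let $D:R\to(0,\infty)$ be any function with $D(r)>h(r)$ for all $r$. There is a deterministic $c$-project without salvage value whose value on $R$ is $W$, and whose unique optimal plan at each $r\in R$ stops at $D(r)$. If $D$ is continuous, the project can be taken to be a switching problem with bounded cash flows.*

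The proof relies on the following lemma. Define

$$F_r(s)=e^{-sh(r)}B(h(r),r)-c\int_0^{h(r)}e^{-st}dt.$$

This is the payoff at rate $s$ from paying upkeep until $h(r)$ and then receiving $B(h(r),r)$.

**Lemma 2** *Under the hypotheses of Theorem 6, $h$ is positive and $C^1$ with $h'<0$. Moreover, $F_r(r)=W(r)$, $F_r'(r)=W'(r)$, and there is $\kappa>0$ such that*

$$W(s)-F_r(s)\ge\kappa(s-r)^2\qquad\text{for all }r,s\in R.\tag{13}$$

*Proof.* Since $W'<0$, we have $h>0$. The function $P$ is $C^1$, with $\partial P/\partial T\ge\min_RW>0$. At $T=h(r)$ we have $\partial P/\partial r=W''(r)+Q(h(r),r)$, which is positive because (10) is strict. The implicit function theorem shows that $h$ is $C^1$ with $h'<0$.

By compactness, there is $\kappa'>0$ such that $P(h(r),z)=P(h(r),z)-P(h(z),z)$ has the sign of $z-r$ and absolute value at least $\kappa'|z-r|$. The remaining claims follow from the identity

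$$W(s)-F_r(s)=e^{-sh(r)}\big[B(h(r),s)-B(h(r),r)\big]=\int_r^se^{(z-s)h(r)}P(h(r),z)\,dz,$$

in which the exponential factor is bounded away from zero. ■

We now prove Theorem 6.

*Proof.* (a) Let $m$ be the payment stream of the plan. It is carried by $[0,D]$. The smooth function $s\mapsto\int e^{-st}dm$ lies below $W$ and touches it at $r$, so $W'(r)=-\int te^{-rt}dm$. Therefore

$$P(D,r)=\int_{[0,D]}(D-t)e^{-rt}\,\big[m(dt)+c\,dt\big]\ge0,$$

which means that $D\ge h(r)$.

For attainment, let $G(h(r))=B(h(r),r)$ for $r\in R$, and let $G=0$ at other dates. By Lemma 2, this tree is well defined, has value $W$, and is optimally cut at $h(r)$.

(b) Fix $r$, and write $h=h(r)$ and $D=D(r)$. The idea is to collect most of the harvest slightly early and to spread the remainder until $D$, in such a way that neither the value nor its slope at $r$ changes. For $\eta\in(0,h)$, let

$$u^r(t)=\begin{cases}-c,&0\le t<h-\eta,\\ y\,e^{rt}/\eta,&h-\eta\le t<h,\\ z\,e^{rt}/(D-h),&h\le t<D,\\ -c,&t\ge D,\end{cases}$$

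where

$$K=W(r)+c\int_0^{h-\eta}e^{-rt}dt,\qquad z=\frac{\eta K+2c\int_{h-\eta}^h(h-t)e^{-rt}dt}{D-h+\eta},\qquad y=K-z.$$

Put $H_r(s)=\int_0^De^{-st}u^r(t)\,dt$. Since $y+z=K$, we have $H_r(r)=W(r)$. Using (9),

$$\begin{aligned}-H_r'(r)&=y\Big(h-\frac\eta2\Big)+z\,\frac{h+D}{2}-c\int_0^{h-\eta}te^{-rt}dt\\&=hK+c\int_{h-\eta}^h(h-t)e^{-rt}dt-c\int_0^{h-\eta}te^{-rt}dt\ =\ -W'(r).\end{aligned}$$

As $\eta\to0$, we have $0<z=O(\eta)$ and $y=e^{-rh}B(h,r)+O(\eta)$. Consequently, uniformly in $s\in R$,

$$H_r''(s)=h^2e^{-sh}B(h,r)-c\int_0^ht^2e^{-st}dt+O(\eta)=F_r''(s)+O(\eta).$$

Choose $\eta=\eta(r)$ so small that $y>0$ and $|H_r''-F_r''|\le\kappa$ on $R$. Taylor's formula and (13) then give

$$H_r(s)\le W(s)-\frac\kappa2(s-r)^2\qquad\text{for all }s\in R.\tag{14}$$

Let the decision maker choose one of the streams $u^r$, $r\in R$, at date 0, and then choose when to stop. Each stream is first negative, then positive, then negative. Whenever it can yield a positive payoff, its unique best stopping date is thus $D(r)$. By (14) and $W>0$, the unique optimal plan at rate $s$ is to choose $u^s$ and stop at $D(s)$. This plan is worth $W(s)$.

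If $D$ is continuous, then $D$ is bounded and $D-h$ is bounded away from zero. The estimates are then uniform in $r$, so a single $\eta$ serves for all rates and the cash flows are bounded. Stream $u^r$ equals $-c$ until the date $h(r)-\eta$, and this date identifies $r$ because $h'<0$. Choosing a stream is therefore the same as choosing when to switch out of a first phase with cash flow $-c$. Never switching yields at most zero. ■

**Corollary 2** *Let $W$ be nondegenerate on a compact interval $R\subset(0,\infty)$, and let $D:R\to(0,\infty)$ be continuous. Some deterministic switching problem, with bounded cash flows and no salvage value, has value $W$ and unique optimal duration $D$ on $R$.*

*Proof.* By (9), $h\to0$ uniformly on $R$ as $c\to\infty$. Since $h^2-t^2\le2h(h-t)$ on $[0,h]$, the right side of (10) is at most $-2hW'$. For large $c$, inequality (10) is therefore strict and $h<D$. Apply Theorem 6(b). ■

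For instance, duration can fall strictly with patience over the whole interval, or oscillate infinitely often. Theorem 1 of QS orders a single stopping decision. Corollary 2 shows that the second of two such decisions can follow any positive continuous pattern.

## 6 Applications

### 6.1 Bounds on the Internal Rate of Return

Consider a $c$-project whose value is finite on an open half-line of rates. Define its internal rate of return as $\inf\{r:W(r)=0\}$. Suppose that we know only two valuations, $W(r_1)>W(r_2)>0$ with $r_1<r_2$.

Let $T>0$ be the crossing date of the two break-even curves and $g$ their common height. Put

$$F(r)=ge^{-rT}-c\,\frac{1-e^{-rT}}{r}.$$

**Corollary 3** *We have $W\le F$ on $[r_1,r_2]$ and $W\ge\max\{F,0\}$ outside this interval. The internal rate of return is at least the unique $r^*>r_2$ that solves $c(e^{r^*T}-1)/r^*=g$. One $c$-tree with the given valuations attains all these bounds.*

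*Proof.* The convex function $B(T,\cdot)$ equals $g$ at $r_1$ and $r_2$. It is therefore at most $g$ between these rates and at least $g$ elsewhere. This gives the bounds on $W$. The bound on the rate of return follows because $F(r)>0$ exactly when $r<r^*$. The tree that yields $g$ at date $T$, and nothing at other dates, has value $\max\{F,0\}$. ■

For example, suppose that losses cannot exceed 1 per year, and that the project is worth 10.33 at a rate of 5% and 4.72 at a rate of 10%. Monotonicity places its internal rate of return at 10% or more. Convexity alone raises the bound to about 14%. Here $T\approx10$ and $g\approx30$, and the sharp bound is about 19%.

### 6.2 The Period of Production

Austrian capital theory held that a lower interest rate lengthens production. Theorem 6 shows how badly this can fail for actual duration. It also fails for the value-weighted mean date $-W'/W$, in the tradition of Macaulay (1938) and Hicks (1939), when this is applied to net cash flows. For the tree of Corollary 3, the mean date tends to infinity as $r$ rises to $r^*$.

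Equation (9) reduces to that mean date when $c=0$, and otherwise corrects it for losses. The corrected measure is always monotone.

**Corollary 4** *For every $c$-project with finite value on an open interval of positive rates, the implied horizon $h$ is decreasing on the set where $W$ is differentiable.*

*Proof.* Since $P(h(r),r)=0$, the rate $r$ minimizes the convex function $B(h(r),\cdot)$. For $r<r'$, this gives $B(h(r),r)\le B(h(r),r')$ and $B(h(r'),r')\le B(h(r'),r)$. By (5), the crossing date of the two curves is at most $h(r)$ and at least $h(r')$. ■
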